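# A Cube-Root Threshold for Reward Assignment via Shortlist Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) model collaboration as a division of $M$ reward sites among $K$ agents, each of which then plans alone. They remark that the best division is hard to compute. We determine how well it can be approximated: up to logarithmic factors, the best polynomial-time ratio is $\min\{K,M^{1/3}\}$, assuming the randomized Satisfiability Hypothesis. General allocation algorithms give only about $M^{1/2}$. Our deterministic algorithm, *Shortlist Value Iteration*, modifies the Bellman recursion and achieves ratio $O(M^{1/3}\log^{4/3}M)$, whatever the number of states or the horizon. For the lower bound, we show that it is hard to tell whether $K$ identical agents can collect $K$ or at most $1+\epsilon$, even with horizon five and $M=K^3\operatorname{polylog}K$. For every fixed $K\ge2$ and unrestricted $M$, the same gap is NP-hard.

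## 1 Introduction

Planning for a team is expensive because the joint state space is exponential in the team size. CollaQ (Zhang et al., 2020) avoids this space through *reward assignment*. The external reward is split into perceived rewards, one per agent, and every agent solves its own Markov decision process (MDP). The split should maximize the sum of the optimal values.

This moves the difficulty into the choice of the split. Zhang et al. note that it is a convex maximization problem, prove an existence result about local assignments, and then turn to learning. This leaves a basic question: *how good a split can be found efficiently?*

Two baselines are available. Giving everything to the best single agent loses a factor of at most $K$. Treating the agents as bidders in a combinatorial auction loses $O(\sqrt M)$. The auction approach uses each planner as a black box that reports the value of a bundle of sites.

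Our main observation is that the intermediate steps of the planner reveal more. We keep a shortlist of promising sites at every step of the Bellman recursion. For any target bundle, either one shortlist contains many of its sites, or *every* set that meets all the shortlists, together with one more site, recovers much of its value.

We prove three results.

**(1)** Reward assignment has a deterministic $O(M^{1/3}\log^{4/3}M)$-approximation (Theorems 1 and 2).

**(2)** Under a standard hypothesis on 3SAT, the exponent $1/3$ is optimal. So is the factor $K$, including its leading constant (Theorem 3).

**(3)** For fixed $K$, improving on the factor $K$ is NP-hard. Under the hypothesis of (2), ratio $M^{1/4-\epsilon}$ is out of reach even for MDPs of size polynomial in $M$ (Theorem 4).

**Related Works.** An agent's value for a bundle is a maximum of additive functions, that is, an XOS valuation. The best previous guarantees that we know to apply are $O(\sqrt M)$ (Dobzinski et al., 2010) and its improvement by a factor $\sqrt{\log M}$ (Qiu and Weinberg, 2024). For general XOS valuations, ratio $M^{1/2-\epsilon}$ requires exponentially many value queries (Mirrokni et al., 2008). We know of no earlier inapproximability result for the objective of Zhang et al.

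## 2 Approximating the Optimal Reward Assignment

**Basic Setting.** Agent $i$ has a finite MDP with start state $s_i$, horizon $H$ and discount $\gamma\in(0,1]$. The *sites* are the state-action pairs $x$ with external reward $r_e(x)>0$. They form a set $X$ of size $M\ge2$. Given preferences $\mathbf w_i>0$, the problem is

$$
J^*=\max_{\mathbf r_1,\dots,\mathbf r_K\ge0}\ \sum_{i=1}^K V_i(s_i;\mathbf r_i)
\qquad\text{s.t.}\quad \sum_{i=1}^K\mathbf w_i\odot\mathbf r_i\le\mathbf r_e, \tag{1}
$$

where $V_i(s_i;\mathbf r_i)$ is the optimal value under reward $\mathbf r_i$. The MDPs are given as rational tables, $H$ is in unary, and $N$ denotes the input length. An algorithm has *ratio* $\rho$ if it returns a feasible assignment of value at least $J^*/\rho$.

### 2.1 From Assignments to Bundles

Let $c_i(x)=r_e(x)/w_i(x)$, and let $\mu_i^\pi(x)$ be the expected discounted number of visits to $x$ under policy $\pi$. If agent $i$ receives all the reward on a bundle $S\subseteq X$, its value is

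$$
v_i(S)=\max_\pi\sum_{x\in S}c_i(x)\mu_i^\pi(x). \tag{2}
$$

Sharing a site never helps. Fix a feasible assignment and optimal policies $\pi_i$ for it. Since $\sum_i r_i(x)/c_i(x)\le1$, site $x$ contributes at most $\max_i c_i(x)\mu_i^{\pi_i}(x)$. Giving $x$ to a maximizing agent attains this amount. Hence $J^*$ is the maximum of $\sum_i v_i(S_i)$ over disjoint bundles.

### 2.2 Shortlist Value Iteration

We first consider one agent, a set $U\subseteq X$ of available sites, and a budget $1\le k\le|U|$. The goal is to choose $k$ sites of large value $v$.

**Bellman circuits.** Backward induction computes $v(S)$, for $S\subseteq U$, by an acyclic circuit of polynomial size. Its input nodes are the constant $0$ and one indicator $\mathbb 1\{x\in S\}$ for each $x\in U$. Each gate takes two earlier values $y,y'$ and returns either $\max(y,y')$ or $\alpha y+\beta y'$, for constants $\alpha,\beta\ge0$. Write $v_u(S)$ for the value at node $u$. Let $G$ be the larger of $M$ and the number of nodes, and set

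$$
L=\min\{|U|,\lceil M\ln G/k\rceil\},\qquad \sigma=\lceil\ln G/\ln M\rceil .
$$

**The recursion.** In topological order, compute a vector $h_u\in\mathbb R_+^U$ at each node $u$.

1. At an input node, put $\tilde h_u(x)=v_u(\{x\})$. At a gate with children $u',u''$, obtain $\tilde h_u$ by applying the gate coordinatewise to $h_{u'}$ and $h_{u''}$.
2. Let the *shortlist* $T_u$ consist of the $L$ sites with the largest entries of $\tilde h_u$, breaking ties arbitrarily. Let the *floor* $\tau_u$ be the smallest of these $L$ entries.
3. Put $h_u(x)=\max\{\tilde h_u(x),\tau_u\}$.

Without step 3, this would be value iteration run separately for each single-site reward. The floor records value that the agent is sure to obtain once it owns a site from every shortlist.

**Candidates.** Evaluate the following bundles, take the best, and pad it to size $k$.

- **(a)** All subsets of $U$ of size $\min(k,\sigma)$.
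- **(b)** The blocks of a partition of $U$ into $\lceil|U|/k\rceil$ sets of size at most $k$.
- **(c)** For every $u$, the blocks of a partition of $T_u$ into $\lceil L/k\rceil$ sets of size at most $k$.
- **(d)** A set $Z$ of at most $k$ sites that meets every shortlist, found greedily.

**Theorem 1.** *Let $g=(16M(\ln M+4))^{1/3}$. Shortlist Value Iteration runs in deterministic polynomial time and returns $S\subseteq U$ with $|S|=k$ and*

$$
v(S)\ge\frac1g\max_{S^*\subseteq U,\ |S^*|\le k}v(S^*).
$$

All proofs are in the Appendix. To see where the exponent comes from, ignore logarithms and suppose $k\ge\sqrt M$. Let $D$ be the largest number of useful sites of the optimal bundle on one shortlist. Candidates (b), (c) and (d) have ratios about $M/k$, $k/D$ and $D$. The product of these ratios is $M$.

### 2.3 Assigning Rewards to the Team

Fix a price per site and visit the agents in turn. Each agent runs Shortlist Value Iteration on the remaining sites, once for every budget. It takes the largest returned bundle whose value covers its total price, or nothing if there is none. We try $O(\log M)$ prices. We also try giving all of $X$ to each single agent, and keep the best outcome.

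**Theorem 2.** *Problem (1) has a deterministic polynomial-time algorithm with ratio*

$$
\min\{K,\ 4g(1+\ln M)\}=\min\{K,\ O(M^{1/3}\log^{4/3}M)\}.
$$

The proofs apply to all valuations given by circuits of the above form.

Infinite-horizon discounted problems are also covered. A reachable site can be reached in fewer steps than there are states, so a positive $J^*$ is at least $2^{-\operatorname{poly}(N)}$. Truncating at horizon $\operatorname{poly}(N)/(1-\gamma)$ therefore loses at most a factor of two. The running time is then polynomial in $N$ and $1/(1-\gamma)$.

## 3 Hardness of Reward Assignment

Call an instance *homogeneous* if all agents have the same MDP and start state, every $\mathbf w_i$ equals $\mathbf 1$, and $r_e$ is constant on $X$. All our hard instances are homogeneous, and $\gamma$ can be any fixed rational in $(0,1]$.

### 3.1 The Threshold Is Tight

**Assumption 1.** *No bounded-error randomized algorithm decides 3SAT on $m$ clauses in time $2^{O(m^{3/4})}$.*

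This follows from the randomized version of the Satisfiability Hypothesis of Stearns and Hunt (1990), also called Weak ETH, which excludes every fixed exponent below $1$. That hypothesis is consistent with the recent refutations of ETH (MIT Hardness Group, 2026).

**Theorem 3.** *Suppose Assumption 1 holds and fix $\epsilon\in(0,1)$. No randomized polynomial-time algorithm distinguishes*

$$
J^*=K\qquad\text{from}\qquad J^*\le1+\epsilon
$$

*on homogeneous instances with horizon $5$ and $M=O_\epsilon(K^3\log^{18}K)$. In particular, neither ratio $(1-\epsilon)K$ nor ratio $o(M^{1/3}/\log^6M)$ is achievable in polynomial time.*

Adding unreachable sites, or agents that can reach no site, extends the bound to $K\ll M^{1/3}$ and $K\gg M^{1/3}$. The theorem covers any method that trains for polynomial time and then outputs an assignment. The locality result of Zhang et al. gives no reduction in problem size here, because all agents start at the same state.

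**Construction.** A satisfying assignment is encoded as a polynomial curve over $\mathbb F_q$. The agent first commits to a short summary of the curve. The environment then names a position, and the agent must supply a value at that position that fits the summary. Finally, the agent picks one of $K$ roles and is sent to one of $q$ sites determined by the position, value and role.

If the formula is satisfiable, the roles use $K$ disjoint bundles of $q^2$ sites. Otherwise no bundle is worth much more than its share $|S|/M$. With $K$ close to $q$, this gives $M\approx K^3$.

### 3.2 Small Teams and Small Environments

**Theorem 4.** *Fix $\epsilon\in(0,1/4)$.*

*(a) For every fixed $K\ge2$, it is NP-hard to distinguish $J^*=K$ from $J^*\le1+\epsilon$ on homogeneous instances with horizon $4$.*

*(b) Under Assumption 1, there is a constant $C_\epsilon$ such that no randomized polynomial-time algorithm has ratio $M^{1/4-\epsilon}$ on homogeneous instances with $N\le M^{C_\epsilon}$. Hence ratio $N^c$ is unachievable for some absolute constant $c>0$.*

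**Limitation.** The instances of Theorem 3 have sparse rewards: their size is quasipolynomial in $M$. When $N$ must be polynomial in $M$, we only place the exponent between $1/4$ and $1/3$. All results concern objective (1) in the worst case, with a known tabular model. They make no claim about the empirical performance of CollaQ.

## 4 Related Work

XOS welfare can be approximated within $e/(e-1)$ when bidders answer demand queries (Feige, 2009). Theorem 4(a) shows that this guarantee does not carry over to efficient algorithms for MDPs unless NP has efficient algorithms. Its proof follows the Label Cover and partition-system approach of Feige (1998), which Khot et al. (2008) applied to submodular welfare.

Balancing several simple candidates also underlies the cube-root approximation for Label Cover by Charikar et al. (2011). That problem has a fixed number of layers. For the related problem of minimizing the support of a satisfying assignment of a monotone circuit, the exponent of Chlamtáč et al. (2023) deteriorates with the depth. Our ratio is independent of both depth and size. The floor operation adapts the frequent-items summary of Misra and Gries (1982), in the mergeable form of Agarwal et al. (2013). What we add is that the error of this summary is itself value that a hitting set attains, even through maximum gates.

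The closest precedent for Theorem 3 is Dinur and Manurangsi (2018). They use a subexponential reduction to give 2-CSPs a gap almost linear in the number of variables. We need a gap within a polylogarithmic factor of linear that also withstands long lists of labels, and we prove it directly. Our test combines the polynomial protocol of Aaronson and Wigderson (2009), used for hardness of approximation by Abboud et al. (2017), with the standard random-combination test for interleaved codes (see Ames et al., 2017).

## 5 Conclusion

Under Assumption 1, the approximation threshold of reward assignment is $\min\{K,M^{1/3}\}$ up to logarithmic factors. Below roughly $M^{1/3}$ agents, efficient methods cannot improve on the worst-case guarantee of using a single agent. Above that size they can, by using the intermediate values of the Bellman recursion. The exact exponent for MDPs of size polynomial in $M$ remains open.

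## Appendix A: Proofs and Lemmas

### A.1 Lemmas for the Algorithm

**Lemma 1.** *If $Z\subseteq U$ meets every shortlist, then $v_u(Z\cup\{x\})\ge h_u(x)$ for every node $u$ and every $x\in U$.*

*Proof.* We use induction on $u$. First, $v_u(Z\cup\{x\})\ge\tilde h_u(x)$ for all $x$. This is immediate at an input. At a gate it follows from the induction hypothesis and monotonicity of the gate.

Applying this inequality to a site $z\in Z\cap T_u$ gives $v_u(Z)\ge\tilde h_u(z)\ge\tau_u$. Since $v_u$ is monotone, $v_u(Z\cup\{x\})\ge\max\{\tilde h_u(x),\tau_u\}$. ∎

**Lemma 2.** *Let $S\subseteq U$ be nonempty and let $D=\max_u|T_u\cap S|$. Then $D\ge1$, and every $Z\subseteq U$ that meets all shortlists satisfies*

$$
v(S)\le2D\max_{x\in U}v(Z\cup\{x\}).
$$

*Proof.* Each site lies on the shortlist of its own input node, so $D\ge1$. Note that $h_u-\tau_u$ is nonnegative and vanishes outside $T_u$. We prove by induction that

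$$
v_u(S)\le2D\tau_u+\sum_{x\in S}\big(h_u(x)-\tau_u\big). \tag{3}
$$

At the input node of a site $x\in S$, the right side is at least $h_u(x)\ge1$. At other inputs the left side is zero.

Let $u$ be a gate with children $u',u''$. There are $\alpha,\beta\ge0$ such that

$$
v_u(S)=\alpha v_{u'}(S)+\beta v_{u''}(S),\qquad \tilde h_u\ge\alpha h_{u'}+\beta h_{u''}.
$$

For a linear gate these are its coefficients. For a maximum gate take $(1,0)$ or $(0,1)$, according to which child is larger on $S$.

Put $\bar\tau=\alpha\tau_{u'}+\beta\tau_{u''}$. Every entry of $\tilde h_u$ is at least $\bar\tau$, so $\tau_u\ge\bar\tau$. Let $E=S\cap(T_{u'}\cup T_{u''})$, which has at most $2D$ elements. The induction hypothesis gives

$$
\begin{aligned}
v_u(S)&\le2D\bar\tau+\sum_{x\in E}\big(\alpha h_{u'}(x)+\beta h_{u''}(x)-\bar\tau\big)\\
&\le(2D-|E|)\bar\tau+\sum_{x\in E}h_u(x)\\
&\le2D\tau_u+\sum_{x\in E}\big(h_u(x)-\tau_u\big).
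\end{aligned}
$$

This proves (3).

At the output node, at most $D$ terms of the sum in (3) are nonzero. The right side is therefore at most $2D\max_xh_u(x)$. Now apply Lemma 1. ∎

### A.2 Theorem 1

*Proof.* **Existence of $Z$.** If $L=|U|$, any one site suffices. Otherwise, by averaging, some site meets at least an $L/M$ fraction of the shortlists not yet met. After $k$ greedy choices, the number remaining is at most $G(1-L/M)^k<Ge^{-kL/M}\le1$, so none remain.

**Running time.** There are at most $M^\sigma\le MG$ candidates of type (a), and polynomially many others. The numbers in the recursion have polynomial bit length. Indeed, the product of the denominators of all gate coefficients is a common denominator, and the values are bounded by $\prod(1+\alpha+\beta)$, taken over the linear gates.

**Ratio.** Let $S^*$ be an optimal bundle of size $k$, with value $v^*>0$. Let the best candidate have value $v^*/\rho$, and assume $\rho>1$. By (2), an optimal policy for $S^*$ gives weights $a(x)\ge0$ such that

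$$
\sum_{x\in S^*}a(x)=v^*,\qquad v(S)\ge\sum_{x\in S\cap S^*}a(x)\quad\text{for all }S .
$$

Since $\rho>1$, the bundle $S^*$ is not a candidate, so $k>\sigma$. The $\sigma$ heaviest sites of $S^*$ form a candidate of type (a). One block of type (b) carries at least a $1/\lceil|U|/k\rceil$ fraction of the weight. Thus

$$
\rho\le k/\sigma,\qquad \rho\le2M/k. \tag{4}
$$

Let $S'=\{x\in S^*:a(x)\ge v^*/(2k)\}$, so that $v(S')\ge v^*/2$. Let $D=\max_u|T_u\cap S'|$. By (2), $v$ is subadditive, and every single site lies in a candidate. Hence $v(Z\cup\{x\})\le2v^*/\rho$ for all $x$. Lemma 2 now gives $\rho\le8D$.

Some block of type (c) contains at least $D/\lceil L/k\rceil\ge Dk/(L+k)$ sites of $S'$. This gives $\rho\le2(L+k)/D$.

Multiply these two bounds, then use $\ln G\le\sigma\ln M$ and (4):

$$
\rho^2\le16(L+k)\le16\Big(\frac{\sigma M\ln M}{k}+2k\Big)\le\frac{16M(\ln M+4)}{\rho}.
$$

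Hence $\rho\le g$. ∎

### A.3 Theorem 2

*Proof.* Ratio $K$ follows from $J^*\le\sum_iv_i(X)$.

For the other bound, assume $J^*>0$. Fix an optimal partition $(S_i^*)$ and optimal policies for its bundles. Sort the contributions of the sites as $a_1\ge\dots\ge a_M$. They sum to $J^*$, and $\sum_{t\le M}1/t\le1+\ln M$. So some $t$ satisfies

$$
t\,a_t\ge J^*/(1+\ln M).
$$

Let $O_i$ consist of those first $t$ sites that lie in $S_i^*$. Every $S\subseteq O_i$ has $v_i(S)\ge a_t|S|$.

Let $A=\max_{i,x}v_i(\{x\})$. Then $a_t\le A\le J^*\le M^2a_t$. The algorithm tries the prices $A2^{-j}$ for $0\le j\le\lceil\log_2(gM^2)\rceil$. One of them satisfies $a_t/(2g)<p\le a_t/g$.

Consider the run with this price. Let $U_i$ be the set available to agent $i$, and put $k_i=|O_i\cap U_i|$. If $k_i>0$, Theorem 1 with budget $k_i$ returns a bundle of value at least $a_tk_i/g\ge pk_i$. So agent $i$ takes at least $k_i$ sites.

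Let $F$ be the set of all sites taken. The sets $O_i$ are disjoint, so

$$
|F|\ge\sum_ik_i\ge\sum_i|O_i\setminus F|\ge t-|F|.
$$

Every bundle taken covers its price. The total value is therefore at least

$$
p|F|\ge\frac{pt}2\ge\frac{J^*}{4g(1+\ln M)}. \qquad ∎
$$

### A.4 Lemmas for the Lower Bounds

A *labeling game* is a finite layered MDP that, after a fixed number of steps, reaches either a failure state or a *terminal* $(p,b)\in P\times\Sigma$. We call $p$ a position and $b$ a label. We require that every policy end at each position with probability at most $1/|P|$.

For a function $f\ge0$ on terminals, let $W(f)$ be the largest expected value of $f$ over policies, with failure worth zero. The functional $W$ is monotone, subadditive and positively homogeneous. For a set $T$ we write $W(T)=W(\mathbb 1_T)$.

- The game is *complete* if $W(T)=1$ for the graph $T$ of some map $\lambda:P\to\Sigma$.
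- It is *$(\ell,\delta)$-sound* if $W(T)\le\delta$ whenever $T$ has at most $\ell$ labels at each position.

A *code* is a map $C:\Sigma\times[\Delta]\to\mathbb Z_B$. It is *$(\ell,\epsilon,\eta)$-spreading* if, for every $S\subseteq[\Delta]\times\mathbb Z_B$, all but at most $\ell$ labels $b$ satisfy

$$
\max_{i\in\mathbb Z_B}\ \Pr_{j\in[\Delta]}\big[(j,C(b,j)+i)\in S\big]\le(1+\epsilon)\frac{|S|}{\Delta B}+\eta. \tag{5}
$$

To *encode* a game by $C$, add one step. At $(p,b)$ the agent chooses $i\in\mathbb Z_B$, the environment draws a uniform $j\in[\Delta]$, and the new terminal is $((p,j),C(b,j)+i)$. The result is a labeling game with positions $P\times[\Delta]$ and labels $\mathbb Z_B$. Denote its functional by $W^C$.

The *team instance* of the encoded game consists of $K=B$ agents playing it. Each terminal has one final action, and these state-action pairs are the sites. All are reached at the same time $t$, and we give each the reward $\gamma^{-t}$. The instance is homogeneous, with $v_i=W^C$ and $M=|P|\Delta K$.

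**Lemma 3.** *If the game is complete, then so is its encoding, and the team instance has $J^*=K$. If the game is $(\ell,\delta)$-sound and $C$ is $(\ell,\epsilon,\eta)$-spreading, then every set $S$ of new terminals satisfies*

$$
W^C(S)\le\delta+\eta+(1+\epsilon)\frac{|S|}{|P|\Delta B}, \tag{6}
$$

*and the team instance has $J^*\le1+\epsilon+K(\delta+\eta)$.*

*Proof.* Let $\lambda$ witness completeness. The graphs of the maps $(p,j)\mapsto C(\lambda(p),j)+i$, for $i\in\mathbb Z_B$, are disjoint. Each has value $1$, and no bundle has larger value. This proves the first claim.

For the second, let $S_p\subseteq[\Delta]\times\mathbb Z_B$ be the part of $S$ above $p$. Let $T$ contain the pairs $(p,b)$ for which $b$ violates (5) with respect to $S_p$. By soundness, any policy reaches $T$ with probability at most $\delta$. From $(p,b)\notin T$, it enters $S$ with probability at most $\eta+(1+\epsilon)|S_p|/(\Delta B)$. Each $p$ is reached with probability at most $1/|P|$, which gives (6). Summing (6) over $K$ disjoint bundles bounds $J^*$. ∎

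**Lemma 4.** *(a) Let $\epsilon>0$ and $t\ge\log_{1+\epsilon}(4|\Sigma|B)$. A uniformly random code is $(\Delta B,\epsilon,t/\Delta)$-spreading with probability at least $1-2^{-\Delta B}$.*

*(b) Identify $[\Delta]$ with $\mathbb Z_B^\Sigma$, where $B\ge2$, and put $C(b,j)=j_b$. This code is $(B^2/\eta^2,0,\eta)$-spreading for every $\eta>0$.*

*Proof.* (a) Fix $S$, $b$ and $i$. The number $Y$ of indices $j$ with $(j,C(b,j)+i)\in S$ is a sum of independent Bernoulli variables, with total mean $\mu=|S|/B$. Since $\epsilon\le(1+\epsilon)\ln(1+\epsilon)$,

$$
\mathbb E(1+\epsilon)^Y\le e^{\epsilon\mu}\le(1+\epsilon)^{(1+\epsilon)\mu}.
$$

Markov's inequality gives $\Pr[Y>(1+\epsilon)\mu+t]\le1/(4|\Sigma|B)$.

So each label violates (5) with probability at most $1/(4|\Sigma|)$, independently of the other labels. The probability that at least $\Delta B$ labels do so is at most $4^{-\Delta B}$. Take a union bound over the $2^{\Delta B}$ sets $S$.

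(b) Fix $i$, and give the pairs $(j,y)\in[\Delta]\times\mathbb Z_B$ the uniform measure. The events $y=j_b+i$, for $b\in\Sigma$, are pairwise independent and have probability $1/B$. Hence the functions $\chi_b=B\,\mathbb 1\{y=j_b+i\}-1$ are orthogonal, with squared norm $B-1$. Moreover,

$$
\langle\mathbb 1_S,\chi_b\rangle=\Pr_j[(j,j_b+i)\in S]-\frac{|S|}{\Delta B}.
$$

By Bessel's inequality, at most $B/\eta^2$ of these inner products exceed $\eta$. Sum over the $B$ choices of $i$. ∎

For the next lemma, consider a 3CNF formula with $m$ clauses and at most $3m$ variables, where $m$ is large. Put

$$
d=\lceil(5m)^{1/3}\rceil,\qquad n=d^3,
$$

and choose a prime $q$ with $d^{1/4}\le\log_2q\le d^{1/4}+2$. Then

$$
q\ge4n^2,\qquad d\le\log_2^4q,\qquad q^{d^2}=2^{O(m^{3/4})}. \tag{7}
$$

**Lemma 5.** *For every fixed integer $c\ge1$, one can construct in time $q^{O(cd^2)}$ a three-step labeling game with $P=\mathbb F_q$ and $\Sigma=\mathbb F_q^{d^2}$. It is complete if the formula is satisfiable, and $(q^c,3d/q)$-sound otherwise.*

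*Proof.* **Equations.** For each clause, require that its three literals and two fresh variables sum to $3$. Here the negation of $w$ is written $1-w$. Pad to $n$ variables, and require $w^2=w$ for each variable. This gives at most $2n$ equations $E_1=0,E_2=0,\dots$ over $\mathbb F_q$. Since $q>5$, they have a common solution exactly when the formula is satisfiable.

Index the variables as $w_{aj}$, with $a\in[d]\subset\mathbb F_q$ and $j\in[d^2]$. No equation contains a product of distinct variables. So for each $z\in\mathbb F_q$, interpolation gives polynomials $\alpha_{zj},\beta_{zj}$ of degree less than $d$ and a constant $\theta_z$ with

$$
\sum_ez^eE_e(w)=\sum_{a,j}\big(\alpha_{zj}(a)w_{aj}^2+\beta_{zj}(a)w_{aj}\big)-\theta_z . \tag{8}
$$

For $p\in\mathbb F_q$ and $b\in\Sigma$, define

$$
\varphi_z(b)=\sum_jz^jb_j,\qquad \psi_z(p,b)=\sum_j\big(\alpha_{zj}(p)b_j^2+\beta_{zj}(p)b_j\big).
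$$

A *summary for $z$* is a pair $(\Phi,\Psi)$ of univariate polynomials with

$$
\deg\Phi<d,\qquad\deg\Psi<3d,\qquad\sum_{a\in[d]}\Psi(a)=\theta_z.
$$

Summaries exist, since we may take $\Psi=\theta_z/d$. A terminal $(p,b)$ *fits* the summary if $\Phi(p)=\varphi_z(b)$ and $\Psi(p)=\psi_z(p,b)$.

**The game.** Let $s=6d(c+1)+2$. Before the terminal is reached, the state records the whole history.

1. The environment draws independent uniform $z_1,\dots,z_s\in\mathbb F_q$.
2. The agent chooses a summary for each of them. The environment then draws a uniform $p\in\mathbb F_q$.
3. The agent chooses $b\in\Sigma$. It reaches $(p,b)$ if this terminal fits all $s$ summaries, and fails otherwise.

The four choices have at most $q^s$, $q^{4ds}$, $q$ and $q^{d^2}$ options, respectively. This gives the stated construction time.

**Completeness.** Let $w$ solve the equations. Let $f=(f_j)_j$ be the polynomials of degree less than $d$ with $f_j(a)=w_{aj}$. For every $z$, the polynomials $\Phi(p)=\varphi_z(f(p))$ and $\Psi(p)=\psi_z(p,f(p))$ form a summary, by (8). Using these summaries, the agent always reaches the graph of $f$.

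**Soundness.** Suppose the equations have no solution. Fix $3d$ terminals $(p_t,b_t)$ with distinct positions. Call $z$ *bad* if they all fit one summary for $z$. We claim that at most $2n$ values of $z$ are bad.

*Case 1: for some coordinate $j$, the vector $(b_{t,j})_t$ is not the evaluation at $(p_t)_t$ of a polynomial of degree less than $d$.* Choose a linear functional $\xi$ on $\mathbb F_q^{3d}$ that vanishes on all such evaluations but not on this vector. If $z$ is bad, the conditions on $\Phi$ give

$$
\sum_jz^j\,\xi\big((b_{t,j})_t\big)=0.
$$

The left side is a nonzero polynomial in $z$ of degree at most $d^2\le2n$.

*Case 2: $b_t=f(p_t)$ for all $t$, where each $f_j$ has degree less than $d$.* If $z$ is bad, then $\Psi$ agrees with $p\mapsto\psi_z(p,f(p))$ at $3d$ points. Both have degree less than $3d$, so they are equal. Put $w_{aj}=f_j(a)$, which does not depend on $z$. The condition on the sum of $\Psi$, together with (8), gives $\sum_ez^eE_e(w)=0$. Since $w$ is not a solution, this is a nonzero polynomial in $z$ of degree at most $2n$.

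This proves the claim. By (7), all of $z_1,\dots,z_s$ are bad for the fixed terminals with probability at most $(2n/q)^s\le q^{-s/2}$.

Now let $T$ have at most $q^c$ labels per position, so $|T|\le q^{c+1}$. Take a union bound over the choices of $3d$ terminals of $T$ with distinct positions. Except with probability $q^{3d(c+1)-s/2}=1/q$, every choice of summaries leaves at most $3d-1$ positions at which a terminal of $T$ fits them all. Therefore $W(T)\le1/q+(3d-1)/q=3d/q$. ∎

### A.5 Theorem 3

*Proof.* We prove the gap with $1+2\epsilon$ in place of $1+\epsilon$, which suffices after rescaling. Take the game of Lemma 5 with $c=2$, and put

$$
t=\big\lceil\log_{1+\epsilon}(4q^{d^2+1})\big\rceil,\qquad K=\Big\lfloor\frac{\epsilon q}{3d+t}\Big\rfloor .
$$

Encode the game by a random code with $\Delta=q$ and $B=K\le q$. By Lemma 4(a), the code is $(q^2,\epsilon,t/q)$-spreading with probability $1-o(1)$.

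The team instance has horizon $5$. By Lemma 3, a satisfiable formula gives $J^*=K$. An unsatisfiable formula gives, with probability $1-o(1)$,

$$
J^*\le1+\epsilon+K\,\frac{3d+t}{q}\le1+2\epsilon .
$$

By (7), $3d+t=O_\epsilon(\log^9q)$, so $q=O_\epsilon(K\log^9K)$. Hence $M=q^2K=O_\epsilon(K^3\log^{18}K)$.

The instance is built in time $q^{O(d^2)}=2^{O(m^{3/4})}$. A polynomial-time distinguisher would therefore contradict Assumption 1.

Finally, the value of any assignment can be computed by backward induction. An algorithm with ratio below $K/(1+\epsilon)$ thus distinguishes $J^*=K$ from $J^*\le1+\epsilon$. Since $(1-\epsilon)K<K/(1+\epsilon)$ and $K=\Omega_\epsilon(M^{1/3}/\log^6M)$, both consequences follow. ∎

### A.6 Theorem 4

*Proof of (a).* A Label Cover instance is a biregular bipartite graph with a map $\pi_e:\Sigma'\to\Sigma$ on each edge $e$. Left vertices take labels in $\Sigma'$ and right vertices take labels in $\Sigma$. An edge is satisfied if $\pi_e$ sends its left label to its right label. We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges.

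Build a two-step game whose positions are the right vertices. The environment draws a uniform left vertex. The agent chooses a label $a$ for it, and the environment draws a uniform incident edge $e$, with right endpoint $p$. The terminal is $(p,\pi_e(a))$. By biregularity, $p$ is uniform.

A satisfiable instance gives a complete game. In the other case the game is $(\ell,\ell\delta)$-sound for every $\ell$. To see this, let $T$ have at most $\ell$ labels per position. Label the left side by an optimal deterministic policy for $T$. Label each right vertex by a uniform element of its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $W(T)/\ell$, so $W(T)\le\ell\delta$.

Put $\eta=\epsilon/(2K)$, $\ell=K^2/\eta^2$ and $\delta=\eta/\ell$. Encode by the constant-size code of Lemma 4(b) with $B=K$. The team instance has horizon $4$ and polynomial size. By Lemma 3, it has $J^*=K$ in the first case and $J^*\le1+2K\eta=1+\epsilon$ in the second. ∎

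*Proof of (b).* Fix an integer $\kappa\ge6$ with $5/(4\kappa)<\epsilon$. We shorten the labels, repeat the game in sequence, and encode once more. Both random codes below are spreading with probability $1-o(1)$, and we condition on this. Norms use counting measure.

**Shortening the labels.** Take the game of Lemma 5 with $c=\kappa+1$. Encode it by a random code with $\Delta=q$ and $B=q^\kappa$, applying Lemma 4(a) with its parameter $\epsilon$ equal to $1$. Call the resulting functional $W_1$. Its terminal set $Y$ has size $q^{\kappa+2}$, and it has $q^2$ positions.

For an unsatisfiable formula, (6) and (7) give

$$
W_1(S)\le\eta+2|S|/|Y|,\qquad\text{where }\eta=O_\kappa(\log^9q)/q.
$$

Write any $f\ge0$ as a nonnegative combination of the indicators of its superlevel sets. The coefficients sum to $\|f\|_\infty$. Subadditivity and Hölder's inequality then give, for large $q$,

$$
W_1(f)\le\eta\|f\|_\infty+\frac{2\|f\|_1}{|Y|}\le\big(\eta+2|Y|^{-1/\kappa}\big)\|f\|_\kappa\le q^{-1+1/\kappa}\|f\|_\kappa . \tag{9}
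$$

**Repeating in sequence.** Play this game $r$ times, failing if any round fails. The state keeps only the terminals of finished rounds and the state of the current round. The result is a labeling game with terminal set $Y^r$, whose positions and labels are tuples. It is complete when the one-round game is. Backward induction gives

$$
W_r(f)=W_1\big(y\mapsto W_{r-1}(f(y,\cdot))\big).
$$

For an unsatisfiable formula, induction using (9) yields $W_r(f)\le q^{r(-1+1/\kappa)}\|f\|_\kappa$.

Take $r=d^2$ and $Q=q^r$. The repeated game has $Q^2$ positions and $Q^\kappa$ labels. Its size is polynomial in $r|Y|^rq^{O(\kappa d^2)}$, and so is $Q^{O(\kappa)}$. A set with at most $Q^2$ labels per position has at most $Q^4$ elements. In the unsatisfiable case the game is therefore $(Q^2,Q^{-1+5/\kappa})$-sound.

**Forming the team.** Encode by a random code with $\Delta=B=K=Q$. By Lemma 4(a), it is $(Q^2,1,O(\kappa\log Q)/Q)$-spreading. The team instance has

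$$
M=Q^4,\qquad N=M^{O(\kappa)}=2^{O_\kappa(m^{3/4})}.
$$

By Lemma 3, $J^*=Q$ if the formula is satisfiable. Otherwise $J^*\le2+Q^{5/\kappa}+O(\kappa\log Q)$. The gap is $\Omega_\kappa(M^{1/4-5/(4\kappa)})$, which exceeds $M^{1/4-\epsilon}$ for large $m$. A polynomial-time algorithm with the latter ratio would contradict Assumption 1. Fixing $\epsilon=1/8$ gives the statement about $N^c$. ∎
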